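\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }
{\hfill\rule{1ex}{1ex}\par\medskip}

\title{The Price of Independent Decoding in Scheduled Gaussian
Multi-access Communication with Memoryless Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-access communication with Gaussian random codes and independent
decoding is interference limited: as the number $\K$ of simultaneous
transmissions grows, the throughput tends to one nat per complex channel
use. We determine what independent decoding can achieve when the receiver,
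which knows the quasi-static complex gains, may assign arbitrary memoryless
random coding ensembles, subject to a mean power constraint in each slot.
With $g(C)=(\frac92C^2\ln C)^{1/3}$, the results are as follows.
(1)~If $C$ is the sum capacity under joint decoding and no received SNR
exceeds $e^{\sqrt C}$, the largest sum rate under independent decoding is
$C-(1+o(1))g(C)$ as $C\to\infty$. The converse covers all independent
inputs, identically distributed or not. (2)~For a fixed finite set of
message classes and large message alphabets, the stability threshold on the
total nat arrival rate is $\ln\K-(1+o(1))g(\ln\K)$, whatever the received
powers, and every non-idling policy attains it with a suitable ensemble.
(3)~With immediate access and ensembles that depend on the number of
messages present, the system is stable at every arrival rate, for any finite
message alphabets.
\end{abstract}

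\section{Introduction}
The random coding bound turns a multi-access channel into a queue: a message
is served at the rate at which it collects error exponent. Telatar and
Gallager~\cite{TG} introduced this model for Gaussian codebooks and
independent decoding, in which the decoder of a message uses only the
codebook of that message. They found that the throughput saturates at one nat
per second per hertz. Sayee and Mukherji~\cite{SM} added quasi-static fading
and a scheduler that allows at most $\K$ simultaneous transmissions. They
gave their stability regions an interference limited capacity
interpretation, and showed that non-idling policies have the same one-nat
limit as $\K\to\infty$, for all received powers. Joint decoding of $\K$
transmissions supports about $\ln\K$ nats.

Both papers fix the ensemble to be Gaussian, so they leave open how much of
this loss is due to independent decoding itself. Here we let the ensembles be
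arbitrary. The relevant quantity is the supremum of $\sum_iI(X_i;Y)$ over
independent power-limited inputs $X_i$, where $Y$ is their sum in Gaussian
noise. When no single SNR is too large, we show that it equals
\[
C-(1+o(1))\Bigl(\tfrac92\,C^2\ln C\Bigr)^{1/3}
\]
as the joint decoding sum capacity $C$ tends to infinity. Thus independent
decoding is not interference limited, and it attains a fraction of $C$ that
tends to one. It does have an unbounded price, which no choice of ensembles
avoids. The stability results follow from this.

The price has two parts. In a good ensemble almost every code symbol is zero,
and about $N$ transmitters in a slot send a point of one shared
constellation. The receiver can list the points that were sent, but it cannot
tell who sent them. Compared with joint decoding, this costs one nat per
point. Also, the number of points fluctuates by about $\sqrt N$, and the room
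left for this fluctuation costs $C\sqrt{2\ln C/(3N)}$ nats. The second term
above is the minimum over $N$ of the sum of the two costs. Most of the paper
is devoted to showing that every nearly optimal choice of inputs pays both.

Gaussian inputs are known to be suboptimal in several problems in which
interference is treated as noise~\cite{CV,AZ}. Dytso, Tuninetti and
Devroye~\cite{DTD} showed that, with partly discrete inputs, treating
interference as noise is approximately optimal on the two-user interference
channel, outside a small set of gains. The work closest to our problem is
that of Rustom~\cite{Ru} on single-user decoding with identical codebooks.
It shows that the sum capacity is infinite in the absence of noise, and that
Gaussian inputs are suboptimal in Gaussian noise. We know of no earlier
determination of the gap to $C$ for many users, even to within its order.

The ingredients of our inner bound are known. Sparse signalling with
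single-user decoding goes back to Cohen, Heller and Viterbi~\cite{CHV}.
Shared codebooks whose small sums can be resolved are used in random
access~\cite{BPR,OP,FJC}, and the choice of rate against a random number of
active users is studied, for joint decoding, in~\cite{MFT}. The outer bound
rests on two inequalities for relative entropy that we believe to be new.
They are modelled on Stam's inequality for Fisher information~\cite{St} and
on its leave-one-out form~\cite{ABBN,MB}. We also use the concavity of the
entropy of a random walk~\cite{KV}.

Section~\ref{s:model} sets up the model and states the main theorem.
Section~\ref{s:inner} constructs the ensembles and proves stability for
non-idling policies. Section~\ref{s:single} proves the two inequalities.
Section~\ref{s:outer} derives from them an outer bound for all policies and
ensembles.

\section{Modeling and Analysis}\label{s:model}
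Time is slotted, with one complex channel use per slot. There are $J$ message
classes. Class $j$ has alphabet size $M_j\ge2$, tolerable error probability
$P_{e,j}\in(0,1)$ and received SNR $\gamma_j>0$. The vectors
$(A_1,\dots,A_J)$ of arrivals in successive slots are i.i.d.\ with finite
second moments, and the system starts empty. The total nat arrival rate is
$\lambda=\sum_j\E A_j\ln M_j$.

In each slot a \emph{policy} schedules at most $\K$ messages. It assigns to
each of them a probability law $\mu$ on $\mathbb C$, with second moment at
most $\gamma_j$ for a message of class $j$. These decisions may depend on the
history of the queue, but not on codebooks, message contents or noise. The
symbols that the codewords of the message have in this slot are drawn
independently from $\mu$. We describe symbols as they are received; since the
receiver knows the complex gain and assigns the codebook, it can arrange any
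such law. The output is
\[
Y=X_1+\dots+X_\K+Z,\qquad Z\sim\mathcal{CN}(0,1),
\]
with all terms independent and with $X_i=0$ in unused positions. A policy is
\emph{non-idling} if it schedules $\min(n,\K)$ messages when $n$ are present.
The model of~\cite{SM} is the case in which every $\mu$ is Gaussian.

Each message is decoded by maximum likelihood from its own codebook and the
laws of the other symbols. It therefore sees a memoryless channel $p(y|x)$
from $X_i$ to $Y$. Its service quantum in a slot is Gallager's function
\[
E_0(\rho)=-\ln\int\Bigl(\int p(y|x)^{1/(1+\rho)}\mu(dx)\Bigr)^{1+\rho}dy,
\]
where $\rho\in(0,1]$ is fixed. As in~\cite{TG,SM}, a class-$j$ message leaves
when its quanta add up to $S_j=-\ln P_{e,j}+\rho\ln M_j$, and its mean error
probability is then at most $P_{e,j}$. The system is \emph{stable} if the
expected number of messages present is bounded in time.

For a single slot define
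\[
R=\sum_{i=1}^\K I(X_i;Y),\qquad T(\Gamma_1,\dots,\Gamma_\K)=\sup R,
\]
where the supremum is over independent inputs with $\E|X_i|^2\le\Gamma_i$.
Put
\[
C=\ln\Bigl(1+\sum_i\Gamma_i\Bigr),\qquad
g=g(C)=\Bigl(\tfrac92\,C^2\ln C\Bigr)^{1/3}.
\]

\begin{theorem}\label{t:main}
Suppose that $\max_i\Gamma_i\le e^{\sqrt C}$. Then
\[
T(\Gamma_1,\dots,\Gamma_\K)=C-(1+o(1))\,g(C)
\]
as $C\to\infty$, uniformly in $\K$ and in the $\Gamma_i$.
\end{theorem}

The lower bound is proved in Section~\ref{s:inner} and the upper bound in
Section~\ref{s:outer}. We use the following standard facts.
\begin{itemize}
\item[(F1)] For independent $X,V,V'$ we have $I(X;X+V)=h(X+V)-h(V)$ and
$I(X;X+V+V')\le I(X;X+V)$. Also $h(V)\le\ln(\pi e\Var V)$, with equality for
$Z$.
\item[(F2)] For independent $X_i$ and any $Y$,
$\sum_iI(X_i;Y)\le I((X_i)_i;Y)$.
\item[(F3)] $E_0$ is concave in $\rho$, vanishes at $0$, and has slope
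$I(X_i;Y)$ there~\cite{Ga}. Adding independent noise to the output does not
increase it.
\item[(F4)] (The Loomis--Whitney inequality for product measures~\cite{Fi}.)
If $f_1,\dots,f_k\ge0$ are functions of independent variables
$V_1,\dots,V_k$, $k\ge2$, and $f_j$ does not depend on $V_j$, then
$\E\prod_jf_j^{1/(k-1)}\le\prod_j(\E f_j)^{1/(k-1)}$.
\item[(F5)] Suppose $\Phi_0=0$ and $0\le\Phi_{t+1}\le\max(\Phi_t-b,u)+a_t$,
where $b,u$ are constants and the $a_t\ge0$ are i.i.d.\ with finite variance
and mean less than $b$. Then $\sup_t\E\Phi_t<\infty$, by comparison with the
waiting time in a single-server queue~\cite{KW}.
\end{itemize}
Total variation distance means the largest difference in the probability of
an event. We write $D(V\|V')$ for the relative entropy between the laws of
$V$ and $V'$.

\section{Stability for Non-idling Policies with Sparse Ensembles}
\label{s:inner}
We state one lemma and two theorems, and then prove them.

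\begin{lemma}\label{l:direct}
Under the hypothesis of Theorem~\ref{t:main} there are input laws with finite
support for which $R\ge C-(1+o(1))g$. If the $\Gamma_i$ are all equal, these
laws are all equal, and $\K E_0(\rho)\ge(\frac23-o(1))\rho g$ for
$0<\rho\le1$.
\end{lemma}

\begin{theorem}\label{t:inner}
Fix the $\gamma_j$, the $P_{e,j}$ and $\varepsilon>0$. For every sufficiently
large $\K$ there exist a law $\mu$, a value of $\rho$ and a number $M_0$ with
the following property. If $\min_jM_j\ge M_0$ and
\[
\lambda\le\ln\K-(1+\varepsilon)g(\ln\K),
\]
then every non-idling policy that assigns $\mu$ to all scheduled messages is
stable.
\end{theorem}

\begin{theorem}[Immediate Access]\label{t:imm}
Let $\K=\infty$. There are laws $\mu_1,\mu_2,\dots$, depending only on
$\min_j\gamma_j$, such that the policy that schedules all $n$ messages
present and assigns $\mu_n$ to each is stable for all arrival rates, all
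$M_j$ and $P_{e,j}$, and all $\rho\in(0,1]$.
\end{theorem}

\begin{pf}{Lemma~\ref{l:direct}}
Set
\[
N=\frac g3,\qquad b=\Bigl\lceil N+\sqrt{\tfrac23N\ln C}\Bigr\rceil,\qquad
q=\Bigl\lfloor b\,\bigl(e^{(C-3\ln C)/b-1}-1\bigr)\Bigr\rfloor,\qquad
s^2=\frac{e^C-1}{N}.
\]
Then
\begin{equation}\label{e:param}
\binom{q+b}{b}\le\Bigl(\frac{e(q+b)}{b}\Bigr)^b\le\frac{e^C}{C^3},\qquad
\ln\frac qb=\frac Cb-1-o(1),\qquad C\sqrt{\frac{2\ln C}{3N}}=2N.
\end{equation}
Draw $z_1,\dots,z_q$ independently and uniformly from the disc $|z|\le s$.
Let input $i$ be active with probability $p_i=\Gamma_i/s^2$. An active input
equals $z_u$ with $u$ uniform, and an inactive input equals $0$. The power
constraints hold for every constellation, $\sum_ip_i=N$, and
$\max_ip_i\to0$.

Let $v_u$ be the number of active inputs that choose $u$. Let $\hat v$
minimize $|Y-\sum_uv'_uz_u|$ over the $\binom{q+b}{b}$ vectors
$v'\in\mathbb Z_+^q$ with $\sum_uv'_u\le b$. The list
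$\mathcal L(Y)=\{z_u:\hat v_u>0\}$ has at most $b$ elements. For fixed
$v'\ne v$, the sum $\sum_u(v_u-v'_u)z_u$ has a nonzero integer coefficient,
so its density is at most $1/(\pi s^2)$. Hence
\[
\P\Bigl(\bigl|Z+\textstyle\sum_u(v_u-v'_u)z_u\bigr|\le|Z|\Bigr)
\le\E|Z|^2/s^2=1/s^2 .
\]
By Bernstein's inequality, the probability that $b$ or more inputs other than
$i$ are active is $O(C^{-1/3})$. Let $\epsilon_i$ be the probability that
$X_i\notin\mathcal L(Y)$, given that $i$ is active. By the union bound
and~\eqref{e:param}, its mean over constellations is $O(C^{-1/3})$. Fix a
constellation of distinct nonzero points for which
$\epsilon=\sum_ip_i\epsilon_i/N=O(C^{-1/3})$.

Let $d_2$ and $h_2$ be the binary relative entropy and entropy. Let $\beta$
be the average over $u$ of $\P(z_u\in\mathcal L(Y))$, so that $\beta\le b/q$.
Data processing to the events $\{z_u\in\mathcal L(Y)\}$ and the joint
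convexity of $d_2$ give
\[
R\ge\sum_{i,u}\frac{p_i}{q}D(P_{Y|X_i=z_u}\|P_Y)
\ge N\,d_2(1-\epsilon\,\|\,\beta)
\ge N\Bigl((1-\epsilon)\ln\frac qb-h_2(\epsilon)\Bigr).
\]
By~\eqref{e:param} the right side is $NC/b-N-O(C^{2/3})-o(N)$, and
$NC/b\ge C-C(b-N)/N\ge C-2N-C/N$. Thus $R\ge C-3N-o(g)$.

Now let all $\Gamma_i$ be equal, so that $p_i=p=N/\K$ and
$\epsilon_i=\epsilon$. Put $\mathrm{BC}(x,x')=\int\sqrt{p(y|x)p(y|x')}\,dy$.
Split this integral according to whether $z_u\in\mathcal L(y)$, and apply the
Cauchy--Schwarz inequality to each part. The average of $\mathrm{BC}(0,z_u)$
over $u$ is then at most $\sqrt{b/q}+\sqrt\epsilon=o(1)$. For independent
inputs $X,X'$,
\[
e^{-E_0(1)}=\E\,\mathrm{BC}(X,X')\le1-(2-o(1))p .
\]
So $\K E_0(1)\ge(2-o(1))N$, and $E_0(\rho)\ge\rho E_0(1)$ by (F3).
\end{pf}

The next two proofs use the workload functions of~\cite{SM}. Put
$\gamma=\min_j\gamma_j$.

\begin{pf}{Theorem~\ref{t:inner}}
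Take $\mu$ from Lemma~\ref{l:direct} with all $\Gamma_i=\gamma$. Since
$C=\ln\K+O(1)$, for large $\K$ we have
$\K I(X_1;Y)>\ln\K-(1+\varepsilon)g(\ln\K)$. Let $\phi=E_0(\rho)$ be the
quantum when $\K$ messages transmit. By (F3) the quantum is no smaller when
fewer transmit.

Let $\Phi_t$ be the sum of $\lceil x/\phi\rceil$ over the residual service
requirements $x$ of the messages present. Service lowers $\Phi_t$ by at least
$\K$ if at least $\K$ messages are present, and otherwise $\Phi_t$ is bounded
by a constant. Arrivals add $\sum_jA_j\lceil S_j/\phi\rceil$, whose mean is
at most $\lambda\max_j\lceil S_j/\phi\rceil/\ln M_j$. This maximum tends to
$\rho/\phi$ as $\min_jM_j\to\infty$, and $\rho/\phi\to1/I(X_1;Y)$ as
$\rho\to0$. For small $\rho$ and large $M_0$ the mean is therefore less than
$\K$, and (F5) applies.
\end{pf}

\begin{pf}{Theorem~\ref{t:imm}}
For large $n$ let $\mu_n$ be the law of Lemma~\ref{l:direct} for $n$ inputs
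of SNR $\gamma$. For the remaining $n$ let it be $\mathcal{CN}(0,\gamma)$.
The quanta $\phi_n$ satisfy $n\phi_n\to\infty$ and
$\phi_n\le\bar\phi=\ln(1+\gamma)$. Let $\Phi_t$ be the sum of $x+\bar\phi$
over the residual requirements $x$. Service lowers $\Phi_t$ by at least
$n\phi_n$, and arrivals add $\sum_jA_j(S_j+\bar\phi)$. For all $n$ beyond
some $n_0$, the former exceeds the mean of the latter by at least $1$. For
$n\le n_0$, $\Phi_t$ is bounded by a constant. Again (F5) applies.
\end{pf}

Rates of order $\ln\K$ require the law to depend on $\K$. For one fixed law
of power $\gamma$, (F1) gives
$\sum_{n\le\K}I(X_1;X_1+\dots+X_n+Z)\le\ln(1+\K\gamma)$, so the sum rate of
$n$ transmissions has lower limit at most one nat.

\section{Two Inequalities for a Single Transmission}\label{s:single}
In this section we ask how much one weak transmission gains when part of its
interference is removed.

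Let $X,V_1,\dots,V_m$ be independent complex random variables with finite
variances, where each $V_j$ contains an independent nondegenerate circular
Gaussian summand. For nonempty $\sigma\subseteq[m]=\{1,\dots,m\}$ put
$V_\sigma=\sum_{j\in\sigma}V_j$ and $Y_\sigma=X+V_\sigma$. These have
positive bounded densities. For a fixed symbol $x$, let $r_\sigma$ be the
ratio of the density of $x+V_\sigma$ to that of $Y_\sigma$, evaluated at
$Y_\sigma$. Write $\P^x$ and $\E^x$ for probability and expectation given
$X=x$. Define
\[
\ell_\sigma(x)=D(x+V_\sigma\|Y_\sigma)=\E[r_\sigma\ln r_\sigma]
=\E^x\ln r_\sigma,\qquad
I_\sigma=\E\ell_\sigma(X)=I(X;Y_\sigma).
\]
Since $I_\sigma<\infty$, we may consider only those $x$ for which all
$\ell_\sigma(x)$ are finite. Let $\bar\ell_k$ and $\bar I_k$ be the averages
of $\ell_\sigma$ and $I_\sigma$ over $|\sigma|=k$. We drop the subscript when
$\sigma=[m]$, and write $j$ for $\{j\}$.

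Given $L\ge4$, call $x$ \emph{heavy} if $\P^x(r\le e^L)\le1/L$, and
\emph{light} otherwise. This notion depends only on the laws of $X$ and
$V_{[m]}$. Both lemmas assume that the transmission is weak, in the sense
that for some $w\ge m$
\begin{equation}\label{e:weak}
I_j\le e^{-3w}\qquad(1\le j\le m).
\end{equation}

\begin{lemma}\label{l:light}
Let $m=2$ and $L\ge4$, and assume~\eqref{e:weak}. Then, for an absolute
constant $c$,
\[
\E[\ell(X);X\text{ light}]\le cL\bigl(\bar I_1-I+\bar I_1/w\bigr).
\]
\end{lemma}

\begin{lemma}\label{l:heavy}
For every $m\ge2$ and $\delta>0$ there is an $L=L(m,\delta)\ge4$ such
that~\eqref{e:weak} implies
\[
\frac1m\sum_{k=1}^m(\bar I_k-I)+\frac{2m\bar I_1}{w}\ge
\Bigl(\frac1m\ln\frac{m^m}{m!}-\delta\Bigr)\P(X\text{ heavy}).
\]
\end{lemma}

We first record some properties of the ratios. Under the measure
$r_\sigma\P$, the variables $Y_\sigma$ and $(V_j)_{j\notin\sigma}$ have the
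same joint law as under $\P^x$. For $\sigma\subseteq\sigma'$ this gives
$\E[r_\sigma|Y_{\sigma'}]=r_{\sigma'}$, and
\begin{equation}\label{e:mart}
\ell_\sigma(x)-\ell_{\sigma'}(x)
=\E\Bigl[r_\sigma\ln\frac{r_\sigma}{r_{\sigma'}}\Bigr]\ge0,\qquad
\E^x\frac{r_{\sigma'}}{r_\sigma}=1 .
\end{equation}
Next, $\ell_\sigma(x)=\E^x[\ln r_\sigma-1+1/r_\sigma]$, and the integrand is
nonnegative. Hence
\begin{equation}\label{e:tail}
\P^x(r_\sigma>e^w)\le2\ell_\sigma(x)/w,\qquad\text{and}\qquad
\ell(x)\ge1\ \text{ for heavy }x.
\end{equation}
Let $\tau_\sigma(x)$ be the total variation distance between $x+V_\sigma$ and
$Y_\sigma$. It does not increase when $\sigma$ is enlarged, and
$\E\tau_j(X)^2\le e^{-3w}/2$ by Pinsker's inequality. A function $f$ of
$Y_\sigma$ with values in $[0,t]$ satisfies
\begin{equation}\label{e:tv}
|\E[f|X]-\E f|\le t\,\tau_\sigma(X).
\end{equation}
Finally, put $\psi_\beta(u)=u\ln(u/\beta)-u+\beta$, and recall that
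$\psi_\beta(u)\ge(\sqrt u-\sqrt\beta)^2$.

\begin{pf}{Lemma~\ref{l:light}}
Here $c$ denotes absolute constants. Let
$d=d(x)=\frac12(\ell_1(x)+\ell_2(x))-\ell(x)$, so that
$\E d(X)=\bar I_1-I$. We bound $d$ from below in two ways.

By~\eqref{e:mart}, $d=\frac12\sum_j\E\psi_r(r_j)\ge
\frac12\sum_j\E(\sqrt{r_j}-\sqrt r)^2\ge\frac14\E(\sqrt{r_1}-\sqrt{r_2})^2$.
Since $r_1$ and $r_2$ are independent given $X$,
\begin{equation}\label{e:d1}
\E\Var(\sqrt{r_1}\,|X)\le4d .
\end{equation}
Put $a=\ln r$ and $a_j=\ln r_j$. By~\eqref{e:mart},
$\E^x[e^a(e^{-a_1}+e^{-a_2})/2]=1$, so Jensen's inequality gives
$\E^x\ln\cosh((a_1-a_2)/2)\le d$. Under $\P^x$ the variables $a_1$ and $a_2$
are independent. Let $a_1'$ be a copy of $a_1$ independent of both. As
$\ln\cosh$ is even and convex,
\begin{equation}\label{e:d2}
\E^x\ln\cosh\frac{a_1-a_1'}{4}\le d .
\end{equation}

\emph{Step 1: a bound on $\eta=\P(\tau_1(X)>1/4)$.}
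Let $f=\min(\sqrt{r_1},e^{w/2})$. By~\eqref{e:tail},
$\E f^2\ge1-2\ell_1(x)/w$. Also
$(\E f)^2\le(\E\sqrt{r_1})^2\le1-\tau_1(x)^2$. Truncation does not increase
variance, so \eqref{e:d1} and~\eqref{e:tv} give
\[
\tau_1(x)^2-\frac{2\ell_1(x)}w\le\Var f=\E\Var(f|X)+\Var\E[f|X]
\le4d+\frac{e^{-2w}}2\le4d+\frac1{32}.
\]
Thus $4d+2\ell_1(x)/w\ge1/32$ whenever $\tau_1(x)>1/4$, and
\begin{equation}\label{e:eta}
\eta\le128\,\E d(X)+64I_1/w .
\end{equation}

\emph{Step 2: if $\tau_1(x)\le1/4$, then $\ell_1(x)\le c(d+\eta)$.}
Let $\beta$ be a median of $r_1$ under $\P$, so that $0<\beta\le2$. We have
$\E\psi_\beta(r_1)=\ell_1(x)+\beta-1-\ln\beta\ge\ell_1(x)$.

For $u\le e^2\beta$, the value $\psi_\beta(u)$ is at most $c$ and at most
$c(\sqrt u-\sqrt\beta)^2$. When $\tau_1(X)\le1/4$, each of the events
$\{r_1\le\beta\}$ and $\{r_1\ge\beta\}$ has probability at least $1/4$ given
$X$. Chebyshev's inequality then gives
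$(\E[\sqrt{r_1}|X]-\sqrt\beta)^2\le4\Var(\sqrt{r_1}|X)$, and so
$\E[(\sqrt{r_1}-\sqrt\beta)^2|X]\le5\Var(\sqrt{r_1}|X)$. By~\eqref{e:d1},
\[
\E[\psi_\beta(r_1);r_1\le e^2\beta]\le c(d+\eta).
\]
For $u>e^2\beta$ we have $\psi_\beta(u)\le u\ln(u/\beta)$. Hence
\[
\E[\psi_\beta(r_1);r_1>e^2\beta]\le\E^x[a_1-\ln\beta;\ a_1-\ln\beta>2]
\le4\,\E^x[a_1-a_1';\ a_1-a_1'>2]\le cd .
\]
The middle step uses $\P^x(a_1'\le\ln\beta)\ge1/4$, which holds because
$\tau_1(x)\le1/4$. The last step uses~\eqref{e:d2}.

\emph{Step 3: if $x$ is light, then $\ell_1(x)\le6L(1+d)$.}
Since $\ln\cosh t\ge|t|-\ln2$, inequality~\eqref{e:d2} gives
$\E^x|a_1-\ell_1(x)|\le\E^x|a_1-a_1'|\le4d+3$. By~\eqref{e:mart},
$\E^x(a_1-a)\le2d$ and $\E^x(a-a_1)^+\le\E^xe^{a-a_1}=1$, so
$\E^x|a_1-a|\le2d+2$. Therefore $\E^x|a-\ell_1(x)|\le6d+5$. For light $x$ we
have $\P^x(a\le L)>1/L$, and so $(\ell_1(x)-L)/L\le6d+5$.

Now use $\ell\le\ell_1$, with Step 2 where $\tau_1\le1/4$ and Step 3
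elsewhere. This gives $\E[\ell(X);X\text{ light}]\le cL(\E d(X)+\eta)$, and
\eqref{e:eta} completes the proof.
\end{pf}

\begin{pf}{Lemma~\ref{l:heavy}}
Fix a heavy $x$ and a set $\sigma$ of size $k\ge2$. Let $Q$ be the
probability measure $r_\sigma\P$. For $j\in\sigma$ put
$u_j=r_{\sigma\setminus j}/r_\sigma$. Then $\E_Qu_j=1$ and
$\E_Q[u_j\ln u_j]=\ell_{\sigma\setminus j}(x)-\ell_\sigma(x)$. We show that,
with high $Q$-probability, one of the $u_j$ is nearly zero.

The function $f_j=\min(r_{\sigma\setminus j},e^w)$ does not depend on $V_j$.
By~\eqref{e:tv}, $\E[f_j|X]\le1+e^w\tau^*$, where $\tau^*=\max_{j'\le
m}\tau_{j'}(X)$. Apply (F4) conditionally on $X$. As $k/(k-1)\le2$,
\[
\E\prod_{j\in\sigma}f_j^{1/(k-1)}\le\E(1+e^w\tau^*)^2\le2+me^{-w}\le3 .
\]
Let $\theta=e^{-L/(8m)}$ and
$\mathcal E=\{e^{L/2}\le r_\sigma\le e^w,\ \min_ju_j\ge\theta\}$. On
$\mathcal E$ every $f_j$ is at least $\theta r_\sigma$, so the product is at
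least $\theta^2e^{L/(2m)}r_\sigma$. It follows that
$Q(\mathcal E)\le3e^{-L/(4m)}$.

The law of $r_\sigma$ is the same under $Q$ as under $\P^x$. Since $x$ is
heavy, \eqref{e:mart} and Markov's inequality give
\[
Q(r_\sigma<e^{L/2})\le\P^x(r\le e^L)+\P^x(r/r_\sigma>e^{L/2})
\le1/L+e^{-L/2}.
\]
Together with~\eqref{e:tail}, this shows that
\begin{equation}\label{e:small}
Q\bigl(\min_ju_j<\theta\bigr)\ge
1-3e^{-L/(4m)}-1/L-e^{-L/2}-2\ell_\sigma(x)/w .
\end{equation}

Let $\beta=k/(k-1)$, so that $\beta-1=\beta/k$. The function $\psi_\beta$ is
nonnegative, and it decreases on $[0,\beta]$ from $\psi_\beta(0)=\beta\le k$.
Hence
\begin{align*}
\frac1k\sum_{j\in\sigma}\bigl(\ell_{\sigma\setminus j}(x)-\ell_\sigma(x)\bigr)
&=\ln\beta-\frac\beta k+\frac1k\sum_{j\in\sigma}\E_Q\psi_\beta(u_j)\\
&\ge\ln\beta-\frac\beta k
+\frac{\psi_\beta(\theta)}{k}\,Q\bigl(\min_ju_j<\theta\bigr)
\ \ge\ \ln\frac k{k-1}-\frac\delta m-\frac{2\ell_\sigma(x)}w .
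\end{align*}
The last step follows from~\eqref{e:small} once $L$ is large in terms of $m$
and $\delta$, because $\psi_\beta(\theta)\to\beta$ as $L\to\infty$.

Averaging over $\sigma$ turns the left side into
$\bar\ell_{k-1}(x)-\bar\ell_k(x)$. Summing these differences and using
$\bar\ell_k\le\bar\ell_1$, we obtain, for heavy $x$ and $1\le k\le m$,
\[
\bar\ell_k(x)-\ell(x)+2m\bar\ell_1(x)/w\ge\ln(m/k)-\delta .
\]
For light $x$ the left side is nonnegative. Average over $k$ and over the law
of $X$.
\end{pf}

\section{An Outer Bound for All Policies and Ensembles}\label{s:outer}
Consider independent inputs that satisfy the hypothesis of
Theorem~\ref{t:main}. We may assume that they have mean zero and that
$R\ge C-2g$. Put
\[
w=\sqrt C,\qquad H=h(Y)-h(Z),\qquad \ell^{(i)}(x)=D(P_{Y|X_i=x}\|P_Y).
\]
By (F1) and (F2), $R\le H\le C$. Fix $\delta\in(0,1/2)$. Below, $C$ is large,
and the bounds implied by $O(\cdot)$ and $o(\cdot)$ depend only on $\delta$.
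The two lemmas give the two costs described in the Introduction.

\begin{lemma}\label{l:cost1}
There are sets $\mathcal H_i\subseteq\mathbb C$ such that
$p_i=\P(X_i\in\mathcal H_i)$ and $N=\sum_ip_i$ satisfy $p_i\le e^{-4w}$,
$N\le C$, and
\begin{gather}
R_{\mathcal H}:=\sum_i\E[\ell^{(i)}(X_i);X_i\in\mathcal H_i]\ge C-O(g),
\label{e:most}\\
R\le H-(1-2\delta)N+O(\sqrt C).\label{e:cost1}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:cost2}
For these sets $N>0$, and
\[
H\le C-(1-o(1))\,C\sqrt{\frac{(2/3-\delta)\ln C}{N}}+O(\ln C).
\]
\end{lemma}

\begin{theorem}\label{t:outer}
Fix the $\gamma_j$ and $\varepsilon>0$, and let $\K$ be sufficiently large.
If
\[
\lambda\ge\ln\K-(1-\varepsilon)g(\ln\K),
\]
then for every policy and all $M_j$, $P_{e,j}$ and $\rho$, the number of
messages present tends to infinity almost surely.
\end{theorem}

\begin{pf}{Lemma~\ref{l:cost1}}
For an integer $m\ge2$, give each input an independent uniform label
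$\omega_i\in[m]$. Write $Z=Z_1+\dots+Z_m$ with independent
$Z_j\sim\mathcal{CN}(0,1/m)$. For each $i$ and each value of the labels, we
are in the setting of Section~\ref{s:single} with
\[
X=X_i,\qquad V_j=Z_j+\sum_{i'\ne i:\ \omega_{i'}=j}X_{i'} .
\]
Here $V_{[m]}=Y-X_i$. So $I=I(X_i;Y)$ and $\ell=\ell^{(i)}$, and for a given
$L$ the heavy symbols depend neither on the labels nor on $m$. Let
$\Theta_{ik}$ be the mean of $\bar I_k$ over the labels. By symmetry it is
also the mean of $I_\sigma$ for each $\sigma$ of size $k$. Clearly
$\Theta_{ik}\ge I(X_i;Y)$.

For fixed labels let $Y^k=\sum_{j\le k}Z_j+\sum_{\omega_i\le k}X_i$ for
$k\ge1$, and let $Y^0=Z_1$. By (F1) and (F2),
\[
h(Y^k)-h(Y^{k-1})\ge I\bigl((X_i)_{\omega_i=k};Y^k\bigr)
\ge\sum_{i:\ \omega_i=k}I(X_i;Y^k).
\]
If $\omega_i=k$, then $Y^k=X_i+V_{[k]}$. Sum over $k$ and average over the
labels. Since $\omega_i$ is independent of the other labels and
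$h(Z_1)=h(Z)-\ln m$, we get
\begin{equation}\label{e:budget}
\sum_i\frac1m\sum_{k=1}^m\bigl(\Theta_{ik}-I(X_i;Y)\bigr)\le H-R+\ln m,
\qquad \sum_i\Theta_{i1}\le m(C+\ln m).
\end{equation}

By Stirling's formula we can fix $m$ with $\frac1m\ln(m^m/m!)\ge1-\delta$.
Let $L=L(m,\delta)$. We use the construction twice, with $m$ labels and with
two labels. Call $i$ \emph{ordinary} if $\Theta_{i1}\le e^{-4w}$ in both
cases. By~\eqref{e:budget}, the set $\mathcal D$ of the other inputs has
$O(Ce^{4w})$ elements. By (F1), (F2) and the bound $\Gamma_i\le e^w$,
\begin{equation}\label{e:exc}
\sum_{i\in\mathcal D}I(X_i;Y)\le\ln(1+|\mathcal D|e^w)=O(w).
\end{equation}
Let $\mathcal H_i$ be the set of heavy symbols if $i$ is ordinary, and the
empty set otherwise. By~\eqref{e:tail}, $p_i\le I(X_i;Y)$. Hence
$p_i\le e^{-4w}$ and $N\le C$.

For an ordinary $i$, Markov's inequality shows that~\eqref{e:weak} holds with
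probability at least $1-me^{-w}$ over the labels. In each of
Lemmas~\ref{l:light} and~\ref{l:heavy}, the larger side is always
nonnegative, and the smaller side does not depend on the labels. We may
therefore average the lemmas over the labels at the cost of a factor
$1-me^{-w}$. We then sum over the ordinary $i$ and use~\eqref{e:budget}, in
which all summands are nonnegative. Lemma~\ref{l:heavy} gives
\[
(1-me^{-w})(1-2\delta)N\le H-R+\ln m+O(C/w),
\]
which implies~\eqref{e:cost1}. Lemma~\ref{l:light} gives
\[
\sum_{i\notin\mathcal D}\E[\ell^{(i)}(X_i);X_i\notin\mathcal H_i]
=O(H-R+C/w)=O(g).
\]
With~\eqref{e:exc} and $R\ge C-2g$, this proves~\eqref{e:most}.
\end{pf}

\begin{pf}{Lemma~\ref{l:cost2}}
Let $B_i$ be the indicator of $\{X_i\in\mathcal H_i\}$, and let
$\nu=\sum_iB_i$. We express $H$ and $R_{\mathcal H}$, up to small errors, by
one concave function of this count.

\emph{Step 1: $R_{\mathcal H}$ is a covariance.}
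The density $p_Y$ of $Y$ is at most $1/\pi$, so $G=-\ln(\pi p_Y(Y))$ is
nonnegative, and $\E G=H+1$. For every $s>0$, splitting at $|Y|=s$ gives
$\P(G>t)\le e^C/s^2+s^2e^{-t}$. Hence $\P(G>t)\le2e^{(C-t)/2}$, and
$\E G^4=O(C^4)$. By (F1),
\[
\ell^{(i)}(x)=\E[-\ln p_Y(Y)|X_i=x]-h(Y-X_i)=\E[G|X_i=x]-\E G+I(X_i;Y).
\]
Integrate over $\mathcal H_i$ and sum. Since
$\sum_ip_iI(X_i;Y)\le Ce^{-4w}$,
\begin{equation}\label{e:cov}
R_{\mathcal H}=\E[(\nu-N)G]+o(1).
\end{equation}
As $\Var\nu\le N$, \eqref{e:most} and the Cauchy--Schwarz inequality show
that $N$ is bounded below by a positive constant.

\emph{Step 2: comparison with a random walk.}
Let $U_i$ have the law of $X_i$ given $B_i=0$, and let $U_i'$ be a copy of
it. If $p_i>0$, let $W_i$ have the law of $X_i$ given $B_i=1$. Take all of
these independent of each other, of $B=(B_i)$ and of $Z$. With
$\Lambda=Z+\sum_iU_i$, we may write
\[
Y=\Lambda+\sum_{i:B_i=1}(W_i-U_i),\qquad\text{and we put}\qquad
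Y'=\Lambda+\sum_{i:B_i=1}(W_i-U_i').
\]
Since $p_i\le1/2$, we have $\E|U_i|^2\le2\Gamma_i$ and $\Var\Lambda\le2e^C$.

Condition on $B$. Let $U$ and $U'$ be the sums of the $U_i$ and of the $U_i'$
over $\{i:B_i=1\}$, and let $\Lambda_B=\Lambda-U$. Data processing, followed
by convexity in the second argument, gives
\[
D(Y\|Y')\le D(\Lambda_B\|\Lambda-U')
\le\int D(\Lambda_B+u\|\Lambda)\,P_U(du)=h(\Lambda)-h(\Lambda_B).
\]
Let $\iota_i=I(U_i;Z+U_1+\dots+U_i)$, so that
$\sum_i\iota_i=h(\Lambda)-h(Z)\le C+1$. Adding the terms of $\Lambda_B$ in
order and using (F1) gives $h(\Lambda_B)-h(Z)\ge\sum_i(1-B_i)\iota_i$. Thus
$h(\Lambda)-h(\Lambda_B)\le\sum_iB_i\iota_i$. Averaging over $B$, the
relative entropy between $(B,Y)$ and $(B,Y')$ is at most $(C+1)e^{-4w}$.

In $Y'$, replace the $B_i$ copies of $W_i-U_i'$ by a Poisson$(p_i)$ number of
independent copies. This changes the joint law of the count and the sum by at
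most $\sum_ip_i^2\le Ce^{-4w}$ in total variation. By Pinsker's inequality,
$(\nu,Y)$ is therefore within total variation distance $e^{-w}$ of
\[
(\nu^*,\ \Lambda+\xi_1+\dots+\xi_{\nu^*}).
\]
Here $\nu^*$ is Poisson with mean $N$. The $\xi_j$ are i.i.d., their law is
the mixture of the laws of the $W_i-U_i'$ with weights $p_i/N$, and $\nu^*$,
$\Lambda$ and the $\xi_j$ are independent. Moreover
\[
\E|\xi_1|^2\le\frac2N\sum_ip_i\bigl(\E|W_i|^2+\E|U_i|^2\bigr)
\le\frac2N\sum_i\Gamma_i\le\frac{2e^C}N .
\]
Define $F(k)=h(\Lambda+\xi_1+\dots+\xi_k)-h(Z)$ for $k\ge0$. Put
$\Delta(k)=F(k)-F(k-1)$ for $k\ge1$, and $\Delta(0)=0$. By (F1), $F$ is
nonnegative, nondecreasing and concave, and
\begin{equation}\label{e:F}
k\Delta(k)\le F(k)\le\ln\bigl(2e^C(1+k/N)\bigr)\le C+1+k/N .
\end{equation}

\emph{Step 3: passing from $G$ to $F$.}
We need a continuity property of entropy. Let $f,f'\le1$ be densities on
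$\mathbb C$ with variances at most $e^{2C}$ and total variation distance
$\epsilon\in(0,1/C]$. Write $f=(1-\epsilon)f_0+\epsilon f_1$ and
$f'=(1-\epsilon)f_0+\epsilon f_2$ with densities $f_0,f_1,f_2$. Then $h(f)$
is within $\ln2$ of $(1-\epsilon)h(f_0)+\epsilon h(f_1)$. Since
$f_1\le f/\epsilon$, we have
$\ln\epsilon\le h(f_1)\le\ln(\pi e^{2C+1}/\epsilon)$, and so
$\epsilon h(f_1)=O(1)$. The same holds for $f'$ and $f_2$. Hence
$h(f)-h(f')=O(1)$.

Let $\mathcal K=\{k\le3C:\P(\nu^*=k)\ge C^{-10}\}$. Since $N\le C$, each of
$\nu$ and $\nu^*$ lies outside $\mathcal K$ with probability $O(C^{-9})$. For
$k\in\mathcal K$, the law of $Y$ given $\nu=k$ is within total variation
distance $2C^{10}e^{-w}$ of the law of $\Lambda+\xi_1+\dots+\xi_k$. Both have
densities at most $1/\pi$ and variances at most $e^{2C}$. So their entropies
differ by $O(1)$. Also
\[
\E[G|\nu=k]=h(Y|\nu=k)-\ln\pi+D(P_{Y|\nu=k}\|P_Y),
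\]
and the last term lies between $0$ and $-\ln\P(\nu=k)$. Thus
$\E[G|\nu=k]=F(k)+O(\ln C)$ on $\mathcal K$.

The $L^4$ norms of $G$ and $F(\nu^*)$ are $O(C)$, and those of $\nu-N$ and
$\nu^*-N$ are $O(\sqrt C)$. By H\"older's inequality, the counts outside
$\mathcal K$ contribute $o(1)$ to $\E G$, $\E[(\nu-N)G]$, $\E F(\nu^*)$ and
$\E[(\nu^*-N)F(\nu^*)]$. Replacing the law of $\nu$ by that of $\nu^*$ on
$\mathcal K$ costs $O(C^2e^{-w})$. Using~\eqref{e:cov} and the Poisson
identity $N\E F(\nu^*)=\E[\nu^*F(\nu^*-1)]$, we conclude that
\begin{equation}\label{e:two}
H=\E F(\nu^*)+O(\ln C),\qquad
R_{\mathcal H}=\E[\nu^*\Delta(\nu^*)]+O(\sqrt C\ln C).
\end{equation}

\emph{Step 4: $F$ must still be rising well beyond $N$.}
By \eqref{e:F}, \eqref{e:two} and~\eqref{e:most}, the random variable
$C+1+\nu^*/N-\nu^*\Delta(\nu^*)$ is nonnegative and has mean $O(g)$.
Therefore any set of integers whose probability under $\nu^*$ is of larger
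order than $g/C=C^{-1/3+o(1)}$ contains a $k$ with
$k\Delta(k)\ge(1-o(1))C$. By concavity, $F(j)\le F(k)+(j-k)\Delta(k)$ for all
$j\ge0$. If this $k$ satisfies $N<k=O(N)$, then \eqref{e:two} and~\eqref{e:F}
give
\begin{equation}\label{e:tangent}
H\le C-(1-o(1))\,C\,\frac{k-N}{k}+O(\ln C).
\end{equation}

Suppose that $N<C^{0.6}$, and take the single point
$k=\lceil N+\sqrt N\rceil$. Since $N$ is bounded below, both $\P(\nu^*=k)$
(by Stirling's formula) and $(k-N)/k$ are at least a constant times
$N^{-1/2}\ge C^{-0.3}$. By~\eqref{e:tangent}, $C-H$ is then at least a
constant times $C^{0.7}$. This contradicts $H\ge C-2g$.

So $N\ge C^{0.6}$. Put $v=\sqrt{(2/3-\delta)\ln C}$, and take the integers
$k=N+t\sqrt N$ with $v\le t\le v+1$. Since $v^3/\sqrt N\to0$, Stirling's
formula gives $\P(\nu^*=k)=(1+o(1))e^{-t^2/2}/\sqrt{2\pi N}$ for these $k$.
Their total probability is $C^{-1/3+\delta/2-o(1)}$, which is of larger order
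than $g/C$. Each of them has $(k-N)/k\ge(1-o(1))v/\sqrt N$, and the lemma
follows from~\eqref{e:tangent}.
\end{pf}

\begin{pf}{Theorem~\ref{t:main}}
Lemma~\ref{l:direct} is the lower bound. For the upper bound,
\eqref{e:cost1} and Lemma~\ref{l:cost2} give
\[
C-R\ge(1-2\delta)N+(1-o(1))\,C\sqrt{\frac{(2/3-\delta)\ln C}N}-O(\sqrt C).
\]
The minimum of $\alpha N+\beta/\sqrt N$ over $N>0$ is
$(27\alpha\beta^2/4)^{1/3}$. Hence
\[
C-R\ge(1-o(1))
\Bigl(\tfrac{27}4(1-2\delta)\bigl(\tfrac23-\delta\bigr)C^2\ln C\Bigr)^{1/3},
\]
uniformly over the inputs. Now let $\delta\to0$.
\end{pf}

\begin{pf}{Theorem~\ref{t:outer}}
Let $T$ be the supremum of $R$ for $\K$ inputs of SNR $\max_j\gamma_j$. Here
$C=\ln\K+O(1)$, so Theorem~\ref{t:main} gives $T<\lambda$ for large $\K$. By
(F3), the quanta delivered in any slot add up to at most $\rho T$. Service
requirement arrives at mean rate $\sum_j\E A_jS_j\ge\rho\lambda$. By the
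strong law of large numbers, the total residual requirement tends to infinity
almost surely. Each message accounts for at most $\max_jS_j$ of it.
\end{pf}

For fixed $\gamma_j$ and $P_{e,j}$, let $\lambda^*(\K)$ be the supremum of
$\lambda$ over all stable systems, that is, over arrival laws, alphabet
sizes, $\rho$ and policies. Theorems~\ref{t:inner} and~\ref{t:outer} give the
following corollary.

\begin{corollary}[Capacity Interpretation]
As $\K\to\infty$,
\[
\lambda^*(\K)=\ln\K-(1+o(1))\Bigl(\tfrac92(\ln\K)^2\ln\ln\K\Bigr)^{1/3}.
\]
Neither term depends on the received powers. The ratio of $\lambda^*(\K)$ to
the joint decoding sum capacity of $\K$ transmissions tends to one, and their
difference tends to infinity.
\end{corollary}

We close with the scope of these results. The outer bound uses two features
of the model of~\cite{TG,SM}: code symbols are independent across slots, and
the power constraint holds in each slot. If power may be saved from one slot
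for use in another, time division attains $C$. The inner bound uses the
receiver's knowledge of the phases when it assigns codebooks, and its
ensembles have a peak-to-average power ratio of order $\K/g(\ln\K)$. We have
not treated peak power limits, or ensembles that must be chosen without
knowledge of the phases.

\end{document}
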